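# The Cost of High Probability for Linear Algebra in the Streaming Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the space needed for matrix products, linear regression, and low-rank approximation depends on the failure probability $\delta$, for one pass over turnstile updates. Clarkson and Woodruff bounded this space for fixed $\delta$, and their algorithms pay a further factor of $L=\lceil\ln(1/\delta)\rceil$ in general. For two of the three problems, we show that $L$ need not multiply any matrix dimension. For the third, we show that it must.

Let $A$ be $n\times d$, let $B$ be $n\times d'$, and put $c:=d+d'$. The bounds below are in bits. The upper bounds hold for all parameters, and the lower bounds for small enough $\epsilon$ and large enough matrices.

1. (Matrix Product) Estimating $A^TB$ with Frobenius error $\epsilon\|A\|\|B\|$ takes space
$$\Theta\big((c+L)\,\epsilon^{-2}\log(nc)\big).$$
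The previous upper bound has $cL$ in place of $c+L$.

2. (Linear Regression) Finding a $(1+\epsilon)$-approximate least-squares solution takes space
$$\Theta\big(d(d+L)\,\epsilon^{-1}\log(nd)\big).$$
Here the lower bound is new.

3. (Rank-$k$ Approximation) A $(1+\epsilon)$-approximation of rank at most $k$ can be found in space
$$O\big((k(n+d)\epsilon^{-1}+L\epsilon^{-2})\log(nd)\big).$$
We prove a matching lower bound for $L\le k(n+d)$.

## 1 Introduction

A streaming algorithm for a matrix problem keeps a short random summary of its input, called a *sketch*, and computes its answer from the sketch alone. In the *turnstile model*, the input arrives as a sequence of positive and negative increments to individual entries. Building on work of Sarlós [Sar06], Clarkson and Woodruff [CW09] found the optimal space for matrix products and regression in this model, and gave upper and lower bounds for low-rank approximation.

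Their bounds are tight only for a fixed failure probability. Much smaller probabilities are needed when one sketch must be correct for a large family of inputs, and they are usually obtained by making the sketch $L$ times longer. For estimating the norm of a single vector, that cost is unavoidable [JW13]; see [SWZ26] for streams without deletions. A matrix sketch is already much longer than a vector sketch, however, and one may hope to use its length for reliability as well.

This paper shows how far that is possible. In particular, a matrix product can be estimated with failure probability $e^{-c}$ in the same space, up to a constant factor, that is needed for failure probability $1/5$.

### 1.1 Results and Related Work

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. A *word* has $O(\log(nc))$ or $O(\log(nd))$ bits, as appropriate.

**Problem 1.1.** Matrix Product. *For $A$ and $B$ with $n$ rows and $c$ columns in all, find $\hat C$ with $\|A^TB-\hat C\|\le\epsilon\|A\|\|B\|$.*

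The algorithm of [CW09] keeps $S^TA$ and $S^TB$ for a sign matrix $S$, in $O(cL/\epsilon^2)$ words. Later work made $S$ sparse [KN14] and gave spectral guarantees [CNW16], but to our knowledge did not reduce this space. The known lower bounds are $\Omega(c/\epsilon^2)$ words [CW09] and $\Omega(L/\epsilon^2)$ words [JW13].

Our main result, Theorem 2.1, closes the gap with an algorithm using $O((c+L)/\epsilon^2)$ words. The saving is a factor of order $\min(c,L)$. As shown in §2.2, the sketches $S^TA$ and $S^TB$ cannot achieve this, however they are decoded.

**Problem 1.2.** Linear Regression. *For an $n\times d$ matrix $A$ and a vector $b$, find $x$ with $\|Ax-b\|\le(1+\epsilon)\min_{x'}\|Ax'-b\|$.*

The upper bound of [CW09] is $O(d^2L/\epsilon)$ words. Known bounds for subspace embeddings reduce it to $O(d(d+L)/\epsilon)$; see [CNW16]. Such embeddings are known to have optimal dimension [NN14], but that does not rule out sketches of other kinds, as Theorem 2.1 illustrates. Theorem 3.2 shows that every streaming algorithm needs $\Omega(dL/\epsilon)$ words. With the $\Omega(d^2/\epsilon)$ bound of [CW09], this is tight.

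**Problem 1.3.** Rank-$k$ Approximation. *For an $n\times d$ matrix $A$, find $\tilde A$ of rank at most $k$ with $\|A-\tilde A\|\le(1+\epsilon)\|A-A_k\|$, where $A_k$ is a best rank-$k$ approximation.*

Here [CW09] gives $O(k\epsilon^{-2}(n+d/\epsilon^2)L)$ words, and a lower bound of $\Omega(k(n+d)/\epsilon)$. For fixed $\delta$, Boutsidis, Woodruff, and Zhong [BWZ16] obtained $O(k(n+d)/\epsilon)+\mathrm{poly}(k/\epsilon)$. Both algorithms keep sketches $S^TA$ and $AR$. In the analyses of these sketches that we know, small $\delta$ costs at least order $(n+d)L/\epsilon$ words.

Theorem 4.1 replaces that cost by $L/\epsilon^2$, and has no other additive term. Theorem 4.4 shows that the term $L/\epsilon^2$ is necessary for $L\le k(n+d)$; it dominates once $L>\epsilon k(n+d)$. We leave open whether it is necessary for still larger $L$.

| Problem | Earlier upper bound | Earlier lower bound | This paper | Theorems |
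|---|---|---|---|---|
| Product | $cL/\epsilon^2$ | $(c+L)/\epsilon^2$ | $\Theta((c+L)/\epsilon^2)$ | 2.1, 2.5 |
| Regression | $d(d+L)/\epsilon$ | $d^2/\epsilon$ | $\Theta(d(d+L)/\epsilon)$ | 3.1, 3.2 |
| Rank $k$ | $k(n+d)/\epsilon+\mathrm{poly}(k/\epsilon)$, for fixed $\delta$ | $k(n+d)/\epsilon$ | $\Theta(k(n+d)/\epsilon+L/\epsilon^2)$ | 4.1, 4.4 |

*Figure 1: One-pass turnstile space, in words. The parameter ranges for the lower bounds are given in the theorems.*

### 1.2 Techniques

For matrix products, we compress each row of $S^TA$ and $S^TB$ a second time, with a fresh random matrix for each row. Independent compression of samples has been used for covariance estimation [AKS15]. It gives us many independent estimates of $A^TB$, which we combine with a sub-Gaussian mean estimator [LM19, Hop20].

We use two compression rates. Light compression gives small total variance, while heavy compression gives enough samples for small variance in every direction. After the stream ends, we find bases in which only $O(c)$ entries of $A^TB$ need the second guarantee. The other entries are handled by the first.

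For low-rank approximation, we use dense measurements of the whole matrix, as in matrix sensing [CP11]. A scaling argument shows that a good rank-$k$ approximation can be far from $A_k$ only within one fixed block. The dimension of that block can be traded against the size of the deviation in it.

The lower bounds use levels of geometrically growing entries, following [CW09]. As in the large-alphabet reductions of [JW13], a small $\delta$ lets Bob test every possible value of a block of $\Theta(L)$ bits. What is new is how he tests a value. For regression, he suppresses all but one of $d$ columns. For low-rank approximation, he makes two nearly tied rank-$k$ matrices compete.

### 1.3 Notation and Terminology

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/16$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, $\beta$ a sufficiently large one, and $\epsilon_0$ a sufficiently small one. In upper bounds it is enough to obtain failure probability $O(\delta)$.

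We write $\langle X,Y\rangle:=\operatorname{tr}X^TY$, and $[X]_k$ for a best rank-$k$ approximation to $X$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A *sign matrix* has uniform $\pm1$ entries, whose degree of independence will be specified.

The next lemma follows from [CW09, Lemma 2.3], for single columns, by Markov's inequality.

**Lemma 1.4.** *Let $t\ge1$ and $N\ge Ct$. Let $S$ be a $\lceil Ct\rceil$-wise independent sign matrix with $N$ columns, and put $\Gamma:=SS^T/N-I$. For fixed $u$ and $v$, with probability at least $1-e^{-t}$,*
$$|u^T\Gamma v|\le C\sqrt{t/N}\,\|u\|\|v\|.$$

### 1.4 Bit Complexity

Input entries are integers that fit in a word. Space means the number of bits kept between updates, including random seeds. Each of our counters is a signed sum of input entries, and so takes $O(1)$ words. A $t$-wise independent sign matrix of polynomial size has a seed of $O(t)$ words. If a sketch would be larger than the input, we store the input instead.

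The final processing takes time polynomial in the matrix dimensions, assuming exact arithmetic and singular value decompositions. Its working memory is not counted as part of the sketch. We do not optimize update time: an update may change a constant fraction of the counters.

### 1.5 Communication Complexity

In our reductions Alice has independent uniform *blocks* $Z_{z,j}\in\{\pm1\}^\lambda$, for *levels* $z\in[h]$ and indices $j\in[J]$. She sends one message to Bob, who knows a pair $(z,j)$ and all blocks on levels above $z$. Random coins are public. Bob *decodes* his block if he outputs $y\in\{\pm1\}^\lambda$ with $\langle y,Z_{z,j}\rangle\ge\lambda/2$.

The following is a form of the augmented indexing bound [MNSW98].

**Lemma 1.5.** *If Bob decodes with probability at least $3/4$ for each $(z,j)$, then the message has $\Omega(hJ\lambda)$ bits.*

*Proof.* Condition on the coins. By the chain rule and independence, the length of the message is at least the sum, over Alice's bits, of the mutual information between the bit and the message given the higher levels. On average over the bits, Bob's guess is right with probability at least $(3/4)^2=9/16$. By Fano's inequality and the concavity of the binary entropy $H_2$, the sum is at least $hJ\lambda(1-H_2(9/16))$. ∎

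Put $\lambda_0:=\lfloor\log_2(1/(8\delta))\rfloor=\Theta(L)$, and let $\lambda\le\lambda_0$. Given a streaming algorithm, Alice inserts the blocks $2^zZ_{z,j}$ at disjoint positions and sends its state. Bob subtracts the levels above his own. For each $y\in\{\pm1\}^\lambda$, he then continues a separate copy of the computation, with updates depending on $y$. With probability at least $1-2^\lambda\delta\ge7/8$, all these runs are correct.

Suppose the blocks are laid out in a vector, and let $a$ be this vector after the subtraction. Bob knows $\|a\|$, and $\|a\|^2\le2\cdot4^zJ\lambda$. Let $\hat y$ have $y$ in the position of Bob's block and zeros elsewhere.

**Lemma 1.6.** *Suppose $J\le1/(32\gamma^2)$, and Bob knows $\langle a,\hat y\rangle$ to within $\gamma\|a\|\|\hat y\|$ for every $y$. Then he can decode.*

*Proof.* We have $\langle a,\hat y\rangle=2^z\langle Z_{z,j},y\rangle$, and the error is at most $2^z\lambda/4$. Comparing with $y=Z_{z,j}$, the $y$ with the largest estimate has $\langle Z_{z,j},y\rangle\ge\lambda/2$. ∎

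## 2 Matrix Products

### 2.1 Upper Bounds

**Theorem 2.1.** *There is a one-pass turnstile algorithm that solves Matrix Product with probability at least $1-\delta$, using $O((c+L)\epsilon^{-2}\log(nc))$ bits.*

The sketch is made of *probes*. A probe of *width* $\ell$ uses a sign vector $s\in\mathbb R^n$ and sign matrices $G\in\mathbb R^{d\times\ell}$ and $G'\in\mathbb R^{d'\times\ell}$. These three are independent, and each has 4-wise independent entries. The probe maintains $s^TAG$ and $s^TBG'$, which with the seeds take $O(\ell)$ words. At the end of the stream it yields the vectors
$$x:=GG^TA^Ts/\ell,\qquad y:=G'G'^TB^Ts/\ell .$$

We need three results about such samples. The first is proven in Appendix A.

**Lemma 2.2.** *Suppose $\|A\|,\|B\|\le1$, and put $u:=A^Ts$ and $e:=x-u$. Then $\mathbf E[ee^T]\preceq2I/\ell$ and $\mathbf E[xy^T]=A^TB$. For every $d\times d'$ matrix $X$,*
$$\operatorname{Var}[x^TXy]\le3\operatorname{tr}\big(X^T(A^TA+2I/\ell)\,X\,(B^TB+2I/\ell)\big).$$

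The second lets us locate the directions in which this variance may be large.

**Lemma 2.3.** *Suppose $\|A\|\le1$. From $M\ge\beta(c+L)/2$ independent probes of width $\ell$, one can compute in polynomial time a matrix $P\succeq0$ with $\operatorname{tr}P\le C_0$ such that, with probability at least $1-\delta$,*
$$A^TA+2I/\ell\preceq P+C_0I/\ell .$$

The third is due to Lugosi and Mendelson [LM19], with the efficient algorithm due to Hopkins.

**Theorem 2.4.** ([Hop20, Theorem 1.2]) *Given $m\ge CL$ independent copies of a random vector with covariance $\Sigma$, one can compute in polynomial time an estimate of its mean whose Euclidean error is, with probability at least $1-\delta$,*
$$O\Big(\sqrt{\operatorname{tr}\Sigma/m}+\sqrt{\|\Sigma\|_2L/m}\Big).$$

*Proof (of Theorem 2.1).* Put
$$N:=\lceil\beta(c+L)/\epsilon^2\rceil,\qquad \ell:=\min(c,\lceil\epsilon^{-2}\rceil),\qquad M:=\lceil N/\ell\rceil .$$
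The two upper bounds on $\ell$ give
$$M\ge\beta/\epsilon^2\quad\text{and}\quad M\ge\beta(c+L)/2. \tag{1}$$

We maintain two groups of $M$ probes of width $\ell$, and a third group of $N$ probes of width 1. We also maintain sketches of $O(L)$ words that overestimate $\|A\|$ and $\|B\|$ by at most a factor of two, with probability $1-\delta$ [AMS99]. All these are independent, and together they take $O(N)$ words.

Condition on correct norm estimates. If either is zero, output zero. Otherwise, dividing the counters by the estimates, we may assume $1/2\le\|A\|,\|B\|\le1$. It is then enough to achieve error $O(\epsilon)$.

Apply Lemma 2.3 to the first group, obtaining $P$ for $A$ and likewise $Q$ for $B$, and condition on success. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P+C_0I/\ell$, and $q_1\ge q_2\ge\cdots$ those of $Q+C_0I/\ell$. The trace bound gives
$$\sum_{i\le\ell}p_i\le2C_0,\qquad p_i\le2C_0/\ell\ \text{ for } i>\ell, \tag{2}$$
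and similarly for the $q_j$.

From now on, use the corresponding eigenvectors as coordinates for $\mathbb R^d$ and $\mathbb R^{d'}$. The conclusions of Lemma 2.2 are unchanged by orthogonal changes of coordinates. Hence a probe of the second group satisfies
$$\operatorname{Var}[\langle X,xy^T\rangle]\le3\sum_{i,j}p_iq_jX_{ij}^2\quad\text{for all }X. \tag{3}$$
We divide the entries $(i,j)$ of $A^TB$ into three classes.

*Negligible entries: $i>\ell$ or $j>\ell$.* We estimate these by zero. They exist only if $\ell<c$, in which case $\ell\ge\epsilon^{-2}$. By (2), the columns of $A$ after the $\ell$th form a matrix of spectral norm at most $\sqrt{2C_0/\ell}=O(\epsilon)$. Since $\|B\|\le1$, the corresponding rows of $A^TB$ have total norm $O(\epsilon)$. The entries with $j>\ell$ are bounded in the same way.

*Light entries: $i,j\le\ell$ and $p_iq_j\le1/\ell$.* Apply Theorem 2.4 to the vector of light entries of $xy^T$, using the second group. By (3), its covariance satisfies $\Sigma\preceq3\operatorname{diag}(p_iq_j)$. So $\|\Sigma\|_2\le3/\ell$, and $\operatorname{tr}\Sigma\le12C_0^2$ by (2). Using (1) and $\ell M\ge N$, the error is
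$$O\big(\sqrt{1/M}+\sqrt{L/(\ell M)}\big)=O(\epsilon).$$

*Heavy entries: $i,j\le\ell$ and $p_iq_j>1/\ell$.* By (2), there are at most $4C_0^2\ell=O(c)$ of these. Apply Theorem 2.4 to the vector of heavy entries of $xy^T$, using the third group. Lemma 2.2 for width 1 gives $\|\Sigma\|_2\le27$, and so $\operatorname{tr}\Sigma=O(c)$. The error is
$$O\big(\sqrt{c/N}+\sqrt{L/N}\big)=O(\epsilon).$$

Combine the three estimates and return to the original coordinates. With probability $1-O(\delta)$ the total error is $O(\epsilon)$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

It remains to prove Lemma 2.3. The samples have heavy tails, so we allow a small fraction of them to be discarded. The first half of the proof uses the small-ball method [KM15]. The second follows a selection argument of Charikar, Steinhardt, and Valiant [CSV17], which rests on the barrier method of [BSS12].

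*Proof (of Lemma 2.3).* Write the samples as $x_t=u_t+e_t$, as in Lemma 2.2. We seek weights $w\in[0,1]^M$ and a matrix $P_0\succeq0$ with
$$\sum_tw_t\ge\frac{31M}{32},\qquad \operatorname{tr}P_0\le256,\qquad \frac1M\sum_tw_tx_tx_t^T\preceq P_0+\frac{2048}{\ell}I. \tag{4}$$
This is a semidefinite program. If it is feasible, the ellipsoid method finds in polynomial time a solution with 256 and 2048 doubled, which suffices. We return $P:=512P_0$, or zero if no solution is found.

*Any solution gives the required bound.* Fix a unit vector $v$ with $\|Av\|^2\ge512/\ell$. The variable $v^Tu=s^TAv$ has second moment $\|Av\|^2$ and fourth moment at most $3\|Av\|^4$. The Paley–Zygmund and Chebyshev inequalities give
$$\mathbf P\{|v^Tu|\ge\|Av\|/2\}\ge\tfrac3{16},\qquad \mathbf P\{|v^Te|\ge\|Av\|/4\}\le\tfrac1{16}.$$
So $|v^Tx|\ge\|Av\|/4$ with probability at least $1/8$.

Unions of two halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. By uniform convergence for VC classes, with probability $1-\delta/2$ all their empirical frequencies are within $O(\sqrt{(d+L)/M})\le1/16$ of their probabilities. (This is [Ver18, §8.3] together with the bounded differences inequality.)

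On that event, for every $v$ as above, at least $M/16$ samples have $|v^Tx_t|\ge\|Av\|/4$. These samples carry weight at least $M/32$, so $\sum_tw_t(v^Tx_t)^2\ge M\|Av\|^2/512$. Including the vectors with $\|Av\|^2<512/\ell$, we obtain
$$A^TA\preceq\frac{512}M\sum_tw_tx_tx_t^T+\frac{512}\ell I .$$
With (4), this gives the claim for a suitable $C_0$.

*The program is feasible.* For symmetric $W\prec rI$, let $\Phi_r(W):=\operatorname{tr}(rI-W)^{-1}$ and
$$U(f):=\frac{f^T((r+1)I-W)^{-2}f}{\Phi_r(W)-\Phi_{r+1}(W)}+f^T((r+1)I-W)^{-1}f .$$
Lemma 3.3 of [BSS12] states that if $U(f)\le1/\alpha$, then $W':=W+\alpha ff^T$ satisfies $W'\prec(r+1)I$ and $\Phi_{r+1}(W')\le\Phi_r(W)$.

Let $f_t:=\sqrt{\ell/2}\,e_t$, so that $\mathbf E[f_tf_t^T]\preceq I$. Start with $W=0$ and $r=d$, and examine the samples in order. *Keep* sample $t$ if $U(f_t)\le256$ and $\|u_t\|^2\le128$, and in that case add $f_tf_t^T/256$ to $W$. In either case, increase $r$ by one. This maintains $W\prec rI$ and $\Phi_r(W)\le1$.

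We have $\Phi_r(W)-\Phi_{r+1}(W)\ge\operatorname{tr}((r+1)I-W)^{-2}$. So, given the earlier samples, $\mathbf E\,U(f_t)\le2$. Also $\mathbf E\|u_t\|^2\le1$. By Markov's inequality, each sample is discarded with conditional probability at most $1/64$. By Azuma's inequality, at most $M/32$ are discarded, except with probability $e^{-\Omega(M)}\le\delta/2$.

At the end $r=d+M\le2M$, so the kept samples satisfy $\sum e_te_t^T\preceq(1024M/\ell)I$. Let $w$ be their indicator, and let $P_0:=(2/M)\sum_tw_tu_tu_t^T$. Since $x_tx_t^T\preceq2u_tu_t^T+2e_te_t^T$, this is a solution of (4). ∎

### 2.2 Lower Bounds for Matrix Product

The matching lower bound combines results of [CW09] and [JW13]. We include the short argument in our notation.

**Theorem 2.5.** *Suppose $\epsilon\le\epsilon_0$ and $n\ge\beta L\epsilon^{-2}\log(nc)$. A one-pass turnstile algorithm solving Matrix Product with probability $1-\delta$ needs $\Omega((c+L)\epsilon^{-2}\log(nc))$ bits.*

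*Proof.* The bound $\Omega(c\epsilon^{-2}\log(nc))$ is [CW09, Theorem 2.8]. For the other term, take $h=\lceil\log_2(nc)\rceil$, $\lambda=\lambda_0$, and $J=\lfloor1/(32\epsilon^2)\rfloor$. Let $a$ and $\hat y$ be the only nonzero columns of $A$ and $B$, respectively. Apply Lemma 1.6 with $\gamma=\epsilon$, and then Lemma 1.5. ∎

Suppose the algorithm keeps only $S^TA$ and $S^TB$, for a sign matrix $S$ with $m$ columns. In this reduction Alice then needs to send only $m$ words, so $m=\Omega(L/\epsilon^2)$. Such a sketch therefore has $\Omega(cL/\epsilon^2)$ entries.

## 3 Regression

### 3.1 Upper Bounds

The following bound is known (see [CNW16]). We give the standard proof, which shows that a short seed is enough.

**Theorem 3.1.** *Linear Regression can be solved in one turnstile pass, with probability at least $1-\delta$, using $O(d(d+L)\epsilon^{-1}\log(nd))$ bits.*

*Proof.* Keep $S^TA$ and $S^Tb$, where $S$ is an $O(d+L)$-wise independent sign matrix with $\lceil\beta(d+L)/\epsilon\rceil$ columns. Output a minimizer $\tilde x$ of $\|S^T(Ax-b)\|$.

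Apply Lemma 1.4 to all pairs from a $1/8$-net of the unit sphere in the span of $b$ and the columns of $A$. With probability $1-\delta$, we get $|u^T\Gamma v|\le\frac12\sqrt\epsilon\|u\|\|v\|$ throughout that span.

Let $x^*$ be optimal, and put $r:=b-Ax^*$ and $u:=A(\tilde x-x^*)$. The normal equations give $u^Tr=0$ and $u^T(I+\Gamma)(u-r)=0$. Hence $\|u\|^2=u^T\Gamma(r-u)$, which implies $\|u\|\le\sqrt\epsilon\|r\|$. So $\|A\tilde x-b\|^2=\|r\|^2+\|u\|^2\le(1+\epsilon)\|r\|^2$. ∎

### 3.2 Lower Bounds for Regression

**Theorem 3.2.** *Suppose $\epsilon\le\epsilon_0$ and $n\ge\beta(d+L)\epsilon^{-1}\log(nd)$. A one-pass turnstile algorithm solving Linear Regression with probability $1-\delta$ needs $\Omega(d(d+L)\epsilon^{-1}\log(nd))$ bits.*

*Proof.* For $d$ larger than a constant, $\Omega(d^2\epsilon^{-1}\log(nd))$ bits are needed by [CW09, Theorem 3.7]. It therefore suffices to prove $\Omega(dL\epsilon^{-1}\log(nd))$ for all $d$.

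Take $h=\lceil\log_2(nd)\rceil$, $\lambda=\lambda_0$, and $J=\lfloor1/(256\epsilon)\rfloor$. Alice has $dJ$ blocks on each level, and puts $J$ of them in each column of $A$. She uses the first $hJ\lambda\le n-d$ rows.

After Bob's subtraction, the columns $a_1,\dots,a_d$ all have the same norm. Let $a=a_i$ be the column containing his block, and put $\Lambda:=\lceil2\sqrt d\,\|a\|/\epsilon\rceil$, which fits in a word. For each $i'\ne i$, Bob inserts $\Lambda$ in column $i'$ of a separate unused row. To test $y$, he sets $b:=\hat y$.

Let $t^*:=\langle a,b\rangle/\|a\|^2$ and $\rho:=\|t^*a-b\|\le\|b\|$. The optimal cost is at most $\rho$, so a correct output $x$ has cost at most $(1+\epsilon)\rho$. Bob's rows then force $\Lambda^2\sum_{i'\ne i}x_{i'}^2\le4\|b\|^2$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i'\ne i}x_{i'}a_{i'}\Big\|\le\frac{2\sqrt d\,\|a\|\|b\|}{\Lambda}\le\epsilon\|b\| .$$
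Alice's rows now give $\|x_ia-b\|\le\rho+2\epsilon\|b\|$. By the Pythagorean Theorem,
$$(x_i-t^*)^2\|a\|^2=\|x_ia-b\|^2-\rho^2\le8\epsilon\|b\|^2 .$$

Thus $x_i\|a\|^2$ is within $\sqrt{8\epsilon}\,\|a\|\|\hat y\|$ of $\langle a,\hat y\rangle$. By Lemma 1.6, Bob decodes whenever all his runs are correct. Lemma 1.5, with $dJ$ blocks per level, gives the bound $\Omega(hdJ\lambda)$. ∎

## 4 Low-Rank Approximation

In this section $T:=A-A_k$ and $\Delta:=\|T\|$.

### 4.1 Upper Bounds

**Theorem 4.1.** *There is a one-pass turnstile algorithm that solves Rank-$k$ Approximation with probability at least $1-\delta$, using $O((k(n+d)\epsilon^{-1}+L\epsilon^{-2})\log(nd))$ bits.*

Put $N:=\lceil\beta(k(n+d)/\epsilon+L/\epsilon^2)\rceil$. We may assume $N<nd$. Then $k/\epsilon\le n+d$, and so
$$N\ge\beta(k^2+L)/\epsilon^2. \tag{5}$$

Regard $n\times d$ matrices as vectors of length $nd$. Let $S_1$ and $S_2$ be independent $nd\times N$ sign matrices, each with $O(k(n+d)+L)$-wise independent entries. We maintain the two $N$-vectors $S_1^TA$ and $S_2^TA$. With $\Gamma_i:=S_iS_i^T/N-I$, these allow us to compute, for any known matrix $X$,
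$$X+S_i(S_i^TA-S_i^TX)/N=A+\Gamma_i(A-X).$$

The final processing has three steps. The first is the singular value projection method of [JMD10].

1. Starting from $X_0:=0$, compute $X_{t+1}:=[A+\Gamma_1(A-X_t)]_k$ for $O(\log(nd))$ rounds.
2. Let $\hat A$ be an integer matrix nearest to the last iterate.
3. Output $\tilde A:=[A+\Gamma_2(A-\hat A)]_k$.

The analysis uses a standard net bound and a deterministic lemma.

**Lemma 4.2.** *Fix subspaces of $\mathbb R^n$ and $\mathbb R^d$ of total dimension $g\ge1$. Let $\mathcal X$ be the set of matrices of rank at most $4k$ whose columns and rows lie in these subspaces. Fix a matrix $R$ and $i\in\{1,2\}$. With probability at least $1-\delta$, for all $X\in\mathcal X$ and $X'\in\mathcal X\cup\{R\}$,*
$$|\langle\Gamma_iX',X\rangle|\le C\sqrt{(kg+L)/N}\,\|X'\|\|X\| .$$

*Proof.* The members of $\mathcal X$ of norm one have a $1/8$-net of size at most $72^{4k(g+1)}$ [CP11, Lemma 3.1]. Apply Lemma 1.4, with $t=O(kg+L)$, to all pairs of net points and to each net point paired with $R$.

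A difference of two members of $\mathcal X$ has rank at most $8k$. By the SVD, it is a sum of two members of $\mathcal X$, each with norm at most that of the difference. So replacing one argument by its net point changes the form by at most a quarter of the relevant supremum over unit-norm arguments. Each supremum is therefore at most twice the corresponding maximum over the net. ∎

For the next lemma, choose coordinates in which $A$ is diagonal, with entries $\sigma_1\ge\sigma_2\ge\cdots\ge0$. Put $\sigma_i:=0$ for $i>\min(n,d)$.

**Lemma 4.3.** *Suppose $\sigma:=\sigma_{k+1}>0$, and let $K:=\{i:\sigma/2\le\sigma_i\le2\sigma\}$. If $X$ has rank at most $k$ and $W:=X-A_k$, then*
$$\sum_{(i,j)\notin K\times K}W_{ij}^2\le2\big(\|A-X\|^2-\Delta^2\big).$$

*Proof.* Let $\rho_i:=\sqrt{\sigma/\sigma_i}$ for $i\le k$, and $\rho_i:=\sqrt{\sigma_i/\sigma}$ for $i>k$. Then $\rho_i\le1$ always, and $\rho_i^2<1/2$ for $i\notin K$. Define $W'_{ij}:=\rho_i\rho_jW_{ij}$.

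Let $I$ be the $n\times d$ matrix with ones on its diagonal, and let $I_k$ retain the first $k$ of them. The matrix $\sigma I_k+W'$ is obtained from $X$ by scaling rows and columns, so it has rank at most $k$. It is therefore no closer to $\sigma I$ than $\sigma I_k$ is. Expanding the squared distances gives
$$\|W'\|^2\ge2\sigma\sum_{i>k}W'_{ii}=2\langle T,W\rangle .$$
Hence
$$\|A-X\|^2-\Delta^2=\|W\|^2-2\langle T,W\rangle\ge\sum_{i,j}(1-\rho_i^2\rho_j^2)W_{ij}^2 .$$
Every coefficient is nonnegative, and those outside $K\times K$ exceed $1/2$. ∎

*Proof (of Theorem 4.1).* The counters and seeds take $O(N)$ words.

*The first two steps.* Apply Lemma 4.2 to $\Gamma_1$, with the full spaces and $R=T$. For large $\beta$, the factor $C\sqrt{(kg+L)/N}$ is at most $1/4$. Let $W:=X_{t+1}-A_k$. Since $X_{t+1}$ is at least as close to $A+\Gamma_1(A-X_t)$ as $A_k$ is,
$$\|W\|^2\le2\langle T+\Gamma_1T+\Gamma_1(A_k-X_t),W\rangle\le\big(4\Delta+\tfrac12\|X_t-A_k\|\big)\|W\| .$$
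By induction, $\|X_t-A_k\|\le8\Delta+2^{-t}\|A\|$. After $O(\log(nd))$ rounds we have $\|A-X_t\|\le9\Delta+1/4$.

Recall that $A$ is an integer matrix. If $\Delta<1/36$, then $\hat A=A$. Otherwise $\|A-\hat A\|\le2\|A-X_t\|\le36\Delta$. Thus in both cases
$$\|A-\hat A\|\le36\Delta. \tag{6}$$

*The third step.* If $\Delta=0$, the output is $A$. So assume $\sigma>0$, and condition on a choice of $S_1$ for which (6) holds. Put
$$E:=\Gamma_2(A-\hat A),\qquad W:=\tilde A-A_k,\qquad \xi:=\|A-\tilde A\|^2-\Delta^2 .$$
Since $\tilde A$ is at least as close to $A+E$ as $A_k$ is, $\xi\le2\langle E,W\rangle$.

Write $W=W_1+W_2$, where $W_1$ is the $K\times K$ block in the coordinates of Lemma 4.3. Both parts have rank at most $4k$, and that lemma gives $\|W_2\|\le\sqrt{2\xi}$.

To bound $W_1$, let $\mu:=\min(\Delta,\sigma\sqrt{2k})$. Since $W$ has rank at most $2k$, we have $\langle T,W\rangle\le\mu\|W\|$. Thus $\xi\ge\|W\|^2-2\mu\|W\|$, and so
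$$\|W_1\|\le\|W\|\le2\mu+\sqrt\xi .$$
Each index in $K$ beyond $k$ contributes at least $\sigma^2/4$ to $\Delta^2$, so $|K|\le k+4\Delta^2/\sigma^2$. It follows that
$$\mu\sqrt{k|K|+L}\le(k+\sqrt L)\Delta+\sigma\sqrt{2k}\cdot\frac{2\sqrt k\,\Delta}\sigma\le(4k+\sqrt L)\Delta. \tag{7}$$

Apply Lemma 4.2 twice to $\Gamma_2$, with $R=A-\hat A$. For $W_2$ use the full spaces. For $W_1$ use the singular subspaces indexed by $K$, which depend only on $A$. By (6), (7), and $|K|\le n+d$,
$$\xi\le\frac{O(\Delta)}{\sqrt N}\Big(\sqrt{k(n+d)+L}\,\sqrt\xi+(k+\sqrt L)\Delta\Big).$$
An inequality $\xi\le a\sqrt\xi+b$ implies $\xi\le a^2+2b$. Therefore
$$\xi\le O(\Delta^2)\Big(\frac{k(n+d)+L}N+\frac{k+\sqrt L}{\sqrt N}\Big).$$
By (5) and the choice of $N$, this is at most $\epsilon\Delta^2$ for large $\beta$. The total failure probability is at most $3\delta$. ∎

### 4.2 Lower Bounds for Low-Rank Approximation

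**Theorem 4.4.** *Suppose $\epsilon\le\epsilon_0$, $L\le k(n+d)$,*
$$\min(n,d)\ge\beta k\epsilon^{-1}\log(nd),\quad\text{and}\quad nd\ge\beta L\epsilon^{-2}\log(nd).$$
*A one-pass turnstile algorithm solving Rank-$k$ Approximation with probability $1-\delta$ needs $\Omega((k(n+d)\epsilon^{-1}+L\epsilon^{-2})\log(nd))$ bits.*

The factor $\epsilon^{-2}$ comes from making the algorithm choose between nearly equal alternatives. Price and Woodruff [PW11] found a similar effect for sparse recovery with exactly sparse output.

*Proof.* By transposing, assume $n\ge d$. The bound $\Omega(k(n+d)\epsilon^{-1}\log(nd))$ is [CW09, Theorem 4.13]. It includes the second term unless $L\ge C_1\epsilon kn$, so we assume this inequality, for a large constant $C_1$.

**The hard instance.** Put
$$p:=\min(\lfloor\lambda_0/k\rfloor,\lfloor n/2\rfloor),\quad\lambda:=pk,\quad\kappa:=\lfloor10^{-4}/\epsilon\rfloor,\quad J:=\kappa^2,\quad h:=\lceil\log_2(nd)\rceil .$$
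For any prescribed constant $C_2$, taking $C_1$ large and $\epsilon_0$ small ensures
$$p\ge C_2\epsilon n\ge C_2k .$$
Since $L\le2kn$, we also have $\lambda=\Theta(L)$.

The first $\lfloor n/2\rfloor$ rows and $\lfloor d/2\rfloor$ columns contain at least $nd/(36\lambda)\ge hJ$ disjoint $p\times k$ tiles. Alice puts one block in each of $hJ$ tiles, multiplying all her entries by the extra factor $\Lambda:=\lceil3\sqrt{nd}/\epsilon\rceil$.

Let Bob's block be the $p\times k$ matrix $Z$, on level $z$. We measure all entries in units of $\Lambda2^z$. The matrix $X$ left after his subtraction then has independent mean-zero entries bounded by one, and $\|X\|^2\le2\kappa^2pk$.

With probability at least $15/16$, such a matrix has spectral norm $O(\sqrt n+\sqrt d)$ [Ver18, Theorem 4.4.5]. With the same probability, all singular values of $Z$ are $\sqrt p\pm O(\sqrt k)$ [Ver18, Theorem 4.6.1]. So for large $C_2$, with probability at least $7/8$,
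$$\|X\|_2^2\le C_3n,\qquad0.9pI\preceq Z^TZ\preceq2pI, \tag{8}$$
where $C_3$ does not depend on $C_2$. Assume (8), and that all of Bob's runs are correct. Together these have probability at least $3/4$.

**Bob's test.** Bob tests each $Y\in\{\pm1\}^{p\times k}$ with $Y^TY\preceq2pI$. He forms two $n\times d$ matrices:

- $W$ has $Y$ in his tile, and $(2pI-Y^TY)^{1/2}$ in the same columns and $k$ unused rows.
- $V$ has a $k\times k$ identity matrix in $k$ further unused rows and $k$ unused columns.

All other entries are zero. His target input is
$$A:=X+\kappa W+\sqrt{2p\kappa^2+1.6p\kappa}\;V .$$
He rounds his updates to integers in the original units, where they fit in words. This changes the input by at most $\sqrt{nd}/\Lambda\le\epsilon/3$ in norm. The output $\tilde A$ therefore satisfies $\|A-\tilde A\|\le(1+\epsilon)\Delta+\epsilon$. Since $\Delta^2\le\|A-\kappa W\|^2\le6\kappa^2pk$, we obtain
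$$\xi:=\|A-\tilde A\|^2-\Delta^2\le48\epsilon\kappa^2pk. \tag{9}$$

Let $\Pi$ be an orthogonal projection of rank $k$ whose range contains the rowspace of $\tilde A$. Let $E_1$ and $E_2$ be the coordinate projections onto the columns occupied by $W$ and by $V$. Bob computes
$$\tau:=k-\operatorname{tr}E_1\Pi,$$
and *accepts* $Y$ if $\tau\le k/20$. He outputs any accepted $Y$.

**Analysis of the test.** Let $F:=I-E_1-E_2$. Let $H$ be the $d\times d$ matrix with $(Y^TZ+Z^TY)/(2p)$ in the block selected by $E_1$, and zeros elsewhere. Then $\operatorname{tr}H=\langle Y,Z\rangle/p$ and $\|H\|_2\le2$. Since $W^TW=2pE_1$,
$$A^TA=2p\kappa^2(E_1+E_2)+2p\kappa(H+0.8E_2)+\kappa(W^TXF+FX^TW)+X^TX .$$
For a unit vector $v$,
$$2\kappa\,v^TW^TXFv\le2\kappa\sqrt{2p}\,\|X\|_2\|Fv\|\le2p\kappa^2\|Fv\|^2+\|X\|_2^2 .$$
Hence
$$A^TA\preceq(2p\kappa^2+2\|X\|_2^2)I+2p\kappa(H+0.8E_2). \tag{10}$$
The expansion of $A^TA$ also gives
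$$\|AE_1\|^2\ge2p\kappa^2k+2p\kappa\operatorname{tr}H,\qquad\|AE_2\|^2=2p\kappa^2k+2p\kappa\cdot0.8k. \tag{11}$$

For $i=1,2$ we have $\|A-A\Pi\|^2\le\Delta^2+\xi\le\|A-AE_i\|^2+\xi$. That is, $\|AE_i\|^2\le\operatorname{tr}(A^TA\Pi)+\xi$. Substituting (10) and (11) and dividing by $2p\kappa$,
$$\max(\operatorname{tr}H,\,0.8k)\le\operatorname{tr}H\Pi+0.8\operatorname{tr}E_2\Pi+\frac{\xi+2k\|X\|_2^2}{2p\kappa}.$$
By (8) and (9), the last term is at most $k(24\epsilon\kappa+C_3n/(p\kappa))$, which is at most $k/200$ for large $C_2$.

Let $D:=E_1(I-\Pi)E_1$. Then $D\succeq0$, $\operatorname{tr}D=\tau$, and $\operatorname{tr}H\Pi=\operatorname{tr}H-\operatorname{tr}HD$. Also $\operatorname{tr}E_2\Pi\le\tau$. Therefore
$$\max(\operatorname{tr}H,\,0.8k)\le\operatorname{tr}H-\operatorname{tr}HD+0.8\tau+k/200. \tag{12}$$

**Decoding.** If $Y=Z$, then $H\succeq0.9E_1$ by (8), so $\operatorname{tr}HD\ge0.9\tau$. Now (12) gives $0.1\tau\le k/200$, and Bob accepts $Z$.

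Conversely, suppose Bob accepts $Y$. Since $|\operatorname{tr}HD|\le2\tau$, (12) gives
$$\operatorname{tr}H\ge0.8k-2.8\tau-k/200\ge k/2 .$$
Thus $\langle Y,Z\rangle\ge\lambda/2$, and Bob decodes his block. By Lemma 1.5, the space is $\Omega(hJ\lambda)=\Omega(L\epsilon^{-2}\log(nd))$. ∎

## References

[AKS15] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898, 2015.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.

[BSS12] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[BWZ16] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016.

[CNW16] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

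[CP11] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57(4), 2011.

[CSV17] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

[CW09] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009. Numbering follows the full version of April 9, 2009.

[Hop20] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48(2), 2020.

[JMD10] P. Jain, R. Meka, and I. S. Dhillon. Guaranteed rank minimization via singular value projection. In *NIPS*, 2010.

[JW13] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9(3), 2013.

[KM15] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

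[KN14] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61(1), 2014.

[LM19] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47(2), 2019.

[MNSW98] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 1998.

[NN14] J. Nelson and H. L. Nguyen. Lower bounds for oblivious subspace embeddings. In *ICALP*, 2014.

[PW11] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

[SWZ26] W. Swartworth, D. P. Woodruff, and S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

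## A Proofs of Moment Bounds

### A.1 Proof of Lemma 2.2

For a 4-wise independent sign vector $s$ and a square matrix $F$, we have $\mathbf E[s^TFs]=\operatorname{tr}F$ and
$$\operatorname{Var}[s^TFs]=\sum_{i<j}(F_{ij}+F_{ji})^2\le2\|F\|^2. \tag{13}$$
Applying this to $F=RR^T$ gives $\mathbf E\|R^Ts\|^4\le3\|R\|^4$ for any conforming $R$. By the Cauchy–Schwarz inequality,
$$\mathbf E\big[\|R^Ts\|^2\|R'^Ts\|^2\big]\le3\|R\|^2\|R'\|^2. \tag{14}$$

Condition on $s$, and put $u':=B^Ts$. For fixed $v$, the quantity $v^Tx=v^TGG^Tu/\ell$ is a quadratic form in the entries of $G$. Its matrix consists of $\ell$ diagonal blocks $vu^T/\ell$. So its mean is $v^Tu$, and by (13) its variance is at most $2\|u\|^2\|v\|^2/\ell$. Thus
$$\mathbf E[x\mid s]=u,\qquad\mathbf E[ee^T\mid s]\preceq2\|u\|^2I/\ell,$$
and likewise for $y$ and $u'$. Since $\mathbf E\|u\|^2=\|A\|^2\le1$, the first claim follows.

Given $s$, the vectors $x$ and $y$ are independent. Hence $\mathbf E[xy^T]=\mathbf E[uu'^T]=A^TB$, which is the second claim. For the same reason,
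$$\begin{aligned}\mathbf E[(x^TXy)^2\mid s]&=\operatorname{tr}\big(X^T\,\mathbf E[xx^T\mid s]\,X\,\mathbf E[yy^T\mid s]\big)\\&\le(u^TXu')^2+\frac2\ell\|u\|^2\|Xu'\|^2+\frac2\ell\|u'\|^2\|X^Tu\|^2+\frac4{\ell^2}\|u\|^2\|u'\|^2\|X\|^2 .\end{aligned}$$

Take expectations over $s$, and subtract the square of the common mean of $x^TXy$ and $u^TXu'=s^TAXB^Ts$. Using (13) for the first term and (14) for the others,
$$\operatorname{Var}[x^TXy]\le2\|AXB^T\|^2+\frac6\ell\|XB^T\|^2+\frac6\ell\|AX\|^2+\frac{12}{\ell^2}\|X\|^2 .$$
With the first coefficient raised to 3, the right side is the trace in the statement of the lemma. ∎
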